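# A direct proof of the equivalence between propositional satisfiability and quadratic energy minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas proved that the models of a satisfiable propositional formula are the visible minima of a quadratic energy function with linearly many hidden variables of bounded fan-out, and that the visible minima of any energy function are the models of some formula. We give a simpler proof of this theorem, for the same formulas (built from ¬, ∧, ∨, →).

After negations are moved to the variables, each literal contributes one product of two affine factors, each disjunction contributes one hidden variable, and conjunctions contribute nothing. Minimizing over the hidden variables turns ∧ into a sum and ∨ into a minimum. The proof uses no gate penalties and no variables for the truth values of subformulas. The construction takes linear time, and a standard copying step makes every fan-out at most four. The converse is by enumeration and, as in Pinkas's report, takes exponential time.

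**Contents.** 1 Introduction. 2 Logic and energy functions. 3 High and low order energy functions. 4 Translating between satisfiability and energy minimization. 5 Summary and conclusions.

## 1. Introduction

A symmetric network of binary units, such as a Hopfield network [2], searches for minima of a quadratic polynomial called its energy. Pinkas [1] determined which sets of states can be the global minima when some units are hidden from view: they are exactly the sets of models of satisfiable propositional formulas. Moreover, the network need be only linearly larger than the formula.

The substance of the theorem is the passage from a formula to a small quadratic function. Pinkas names the subformulas by new variables, in the manner of Tseitin [3], writes a cubic penalty for the resulting constraints, and removes the cubic terms by two reduction lemmas. A route through disjunctive normal form [4] avoids the names but can be exponentially large.

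The simplest linear-size proof known to us is the *gate method* [5, 6]. It rewrites the formula with ∧ and ¬, gives each gate $z=a\wedge b$ a variable, and charges it Rosenberg's penalty $ab-2az-2bz+3z$ [7]. One verifies this penalty on the eight values of $(a,b,z)$, shows by induction that the states of zero energy are the correct evaluations of the formula, and adds a term that forces the output to be true.

The proof given here does not simulate an evaluation. A disjunction should have the smaller of the energies of its two sides, so it is natural to let a hidden bit $u$ choose a side. The obvious expression $(1-u)E_\alpha+uE_\beta$ raises the degree at every level of nesting. Instead we give each energy two terminals, arranged so that it switches itself off when they are equal, and we put $u$ between the two sides. The degree then stays at two. There is no gate penalty to find or verify, no consistency condition on the hidden variables, and no output term. The only inequality needed is that $d(d-\ell)\ge 0$ when $d$ is an integer and $\ell$ is a bit.

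We obtain the following.

1. A satisfiable formula is described by a quadratic function with one hidden variable for each disjunction of its negation normal form. With linearly many further hidden variables, all fan-outs are at most four. Both functions are built in linear time.
2. Every energy function describes a satisfiable formula.
3. The lemma behind the first statement also converts high order energy functions into quadratic ones, with as many new variables per term as in [1].

Several ingredients have earlier sources. One switch variable per disjunction appears in a textbook conversion to conjunctive normal form [8, §10.3], where the switch is added to every clause below it and the clauses grow. Our two-terminal recursion follows Shannon's series-parallel network [9] for the negated formula; see also [10]. For a single clause, our energy is an instance of Chancellor's domain-wall encoding [11], which is its closest relative. Products of consecutive integers are a familiar source of quadratic penalties [12], and chains of copies are standard [13]. Our contribution is the nested energy of Definition 2.4 and the resulting proof, which we have not seen elsewhere.

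Section 2 defines this energy and proves the one lemma. Section 3 treats changes of order. Section 4 proves the main theorem and does not depend on Section 3. No outside result is used in the proofs.

## 2. Logic and energy functions

### 2.1. Formulas, energies and descriptions

**DEFINITION 2.1 (Well formed formula).** A *WFF* is built from variables $x_1,\dots,x_n$, $n\ge1$, by ¬, ∧, ∨ and →. We write 1 for true and 0 for false. A *model* of $\varphi$ is an $x\in\{0,1\}^n$ that makes $\varphi$ true. We write $|\varphi|$ for the length of $\varphi$.

**DEFINITION 2.2 (Negation normal form).** A *literal* is $x_i$ or $\neg x_i$, and we identify it with its value $x_i$ or $1-x_i$. A WFF is in *negation normal form* (NNF) if it is built from literals by ∧ and ∨.

To put a WFF in NNF, read $\alpha\to\beta$ as $\neg\alpha\vee\beta$ and move negations inward by De Morgan's laws, cancelling double negations. This takes one pass from the root. It preserves the models and the number of occurrences of variables.

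**DEFINITION 2.3 (Energy function).** An *energy function* $E(x,t)$ is a real polynomial in 0/1 variables, reduced by the rule $y^2=y$. The variables $x$ are *visible* and the variables $t$ are *hidden*. The *order* of $E$ is its degree, and $E$ is *quadratic* if its order is at most two. The *fan-out* of a variable is the number of other variables with which it shares a term.

The *visible solutions* of $E$ are the $x$ that minimize $\min_t E(x,t)$. Two energy functions are *equivalent* if they have the same visible solutions. $E$ *describes* $\varphi$ if its visible solutions are exactly the models of $\varphi$.

### 2.2. The energy of a WFF

**DEFINITION 2.4 (Two-terminal energy).** For a WFF in NNF and two *terminals* $p,q$, each a binary variable or constant, set

$$
\begin{aligned}
Q_\ell(p,q)&=(p-q)(p-q-\ell) &&\text{for a literal }\ell,\\
Q_{\alpha\wedge\beta}(p,q)&=Q_\alpha(p,q)+Q_\beta(p,q),\\
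Q_{\alpha\vee\beta}(p,q)&=Q_\alpha(p,u)+Q_\beta(u,q),
\end{aligned}
$$

where $u$ is a new hidden variable belonging to this occurrence of ∨. The *energy of $\varphi$* is $Q_\varphi(1,0)$. Its minimum over the hidden variables is denoted $m_\varphi(x)$.

Thus $Q_\varphi(1,0)$ has one summand for each occurrence of a literal. Each summand is quadratic and involves at most three variables.

**EXAMPLE 2.1.** The energy of $(A\wedge B)\vee\neg C$ simplifies to

$$(1-u)(2-A-B)+uC .$$

It has one hidden variable. The same formula receives five in [1, Example 4.2].

**LEMMA 2.1 (Conjunction is a sum, disjunction is a minimum).** *For WFFs in NNF, every summand of the energy is nonnegative, and*

$$
m_\ell=1-\ell,\qquad m_{\alpha\wedge\beta}=m_\alpha+m_\beta,\qquad m_{\alpha\vee\beta}=\min(m_\alpha,m_\beta).
$$

*Consequently $m_\varphi(x)=0$ if and only if $x$ is a model of $\varphi$.*

*Proof.* Fix $x$. Every summand has the form $d(d-\ell)$, a product of two equal or consecutive integers, so it is nonnegative. If the terminals of a formula have the same value, giving that value to all its hidden variables makes every $d$ zero. Hence, for every $\varphi$,

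$$\min Q_\varphi(0,0)=\min Q_\varphi(1,1)=0. \tag{1}$$

For a literal, $Q_\ell(1,0)=1-\ell$. For $\alpha\wedge\beta$, the two sides have disjoint sets of hidden variables, so their minima add. For $\alpha\vee\beta$, the two values of $u$ give

$$Q_\alpha(1,0)+Q_\beta(0,0)\qquad\text{and}\qquad Q_\alpha(1,1)+Q_\beta(1,0),$$

whose minima are $m_\alpha$ and $m_\beta$ by (1).

The last assertion follows by induction on $\varphi$: a sum of two nonnegative numbers is zero when both are, and their minimum is zero when at least one is. □

**EXAMPLE 2.2.** For $A\vee(B\wedge(C\vee\neg D))$, with $u$ at the outer disjunction and $v$ at the inner one, the energy is

$$(1-u)(1-A)+u(1-B)+(u-v)(u-v-C)+vD .$$

It vanishes at $(u,v)=(0,0)$ when $A$ holds, at $(1,0)$ when $B\wedge C$ holds, and at $(1,1)$ when $B\wedge\neg D$ holds. At $(0,1)$ it is always positive.

## 3. High and low order energy functions

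The two conversions in this section are known. We include them to show that the companion results of [1] need little further work.

### 3.1. Lowering the order

**THEOREM 3.1.** *Every energy function $E$ is the minimum, over new hidden variables, of a quadratic energy function, which is therefore equivalent to $E$. A term of order $k\ge3$ requires one new variable if its coefficient is negative, and $k-2$ if it is positive.*

*Proof.* The proof of Lemma 2.1 uses only that literals take values in $\{0,1\}$, so we may admit the constant 0 as a literal. For $\gamma=0\vee(\ell_1\wedge\dots\wedge\ell_k)$ the lemma gives

$$m_\gamma=\min\Big(1,\ \sum_i(1-\ell_i)\Big)=1-\ell_1\cdots\ell_k .$$

So for $w>0$, the product $-w\,\ell_1\cdots\ell_k$ is the minimum of $w\,(Q_\gamma(1,0)-1)$ over one new variable. A positive term is a quadratic term plus $k-2$ such products:

$$w\,y_1\cdots y_k=w\,y_1y_2-\sum_{j=3}^k w\,y_1\cdots y_{j-1}(1-y_j).$$

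Each product receives its own new variable, so the minima add. □

Written out, $Q_\gamma(1,0)-1=u\,(k-1-\sum_i\ell_i)$, which is the formula of Freedman and Drineas [14]. The splitting of a positive term underlies [1, Lemma 3.2]; see also [15].

### 3.2. Removing hidden variables

**THEOREM 3.2.** *Any hidden variable $u$ can be removed from an energy function, leaving an equivalent one whose new terms involve only variables that shared a term with $u$.*

*Proof.* Write $E=A+uB$, with $A$ and $B$ free of $u$. Then $\min_uE=A+\min(0,B)$. The function $\min(0,B)$ is a polynomial in the variables of $B$, because any real function $f$ of binary variables satisfies

$$f(y)=\sum_a f(a)\prod_{i:\,a_i=1}y_i\prod_{i:\,a_i=0}(1-y_i). \qquad\square$$

Removing all hidden variables leaves an energy function of order at most $n$.

## 4. Translating between satisfiability and energy minimization

### 4.1. From a WFF to a quadratic energy function

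Running times are counted with unit cost for handling the name of a variable.

**THEOREM 4.1.** *Let $\varphi$ be a WFF with $L$ occurrences of variables. In time $O(|\varphi|)$ one can construct:*

*(a) a quadratic energy function with one hidden variable for each ∨ in the NNF of $\varphi$, hence at most $L-1$;*

*(b) a quadratic energy function with at most $3L$ hidden variables, in which every variable has fan-out at most four.*

*Each of these functions is nonnegative, and has minimum zero if and only if $\varphi$ is satisfiable. In that case it describes $\varphi$.*

*Proof.* (a) Put $\varphi$ in NNF and take $Q=Q_\varphi(1,0)$. By Lemma 2.1, $Q\ge0$, and $x$ extends to a zero of $Q$ exactly when $x$ is a model. So if a model exists, the minimum is zero and the visible solutions are the models. Otherwise the minimum is positive.

(b) If a variable $y$ occurs in $r$ summands of $Q$, give these summands separate copies $y_1=y,y_2,\dots,y_r$, the new ones hidden, and add

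$$\sum_{i<r}(y_i-y_{i+1})^2 .$$

Do this for every variable. The result is a sum of nonnegative quadratic expressions. It vanishes exactly when all copies agree and $Q$ vanishes, so the argument in (a) applies to it. The $L$ summands contain at most $3L$ copies in all. Each copy meets at most two variables in its summand and at most two in its chain.

Finally, the conversion to NNF is linear, and Definition 2.4 takes constant time at each node of the formula. Copies can be made as the summands are produced. Each summand or square expands into a bounded number of monomials. □

**COROLLARY 4.1.** *If a boolean function $h$ is computed by a WFF $\varphi$, then the pairs $(x,h(x))$ are the visible solutions of a quadratic energy function of size $O(|\varphi|)$ and fan-out at most four.*

*Proof.* Apply Theorem 4.1(b) to the satisfiable WFF $(y\wedge\varphi)\vee(\neg y\wedge\neg\varphi)$, with $y$ a new visible variable. □

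### 4.2. From an energy function to a WFF

This direction is the usual truth-table argument, as in [1]. There is no need to remove the hidden variables first.

**THEOREM 4.2.** *Every energy function, of any order and with any number of hidden variables, describes a satisfiable WFF.*

*Proof.* Evaluate the function at all its finitely many states, and let $S$ be its set of visible solutions. A minimum is attained, so $S$ is nonempty. The models of

$$\bigvee_{a\in S}\Big(\bigwedge_{i:\,a_i=1}x_i\ \wedge\bigwedge_{i:\,a_i=0}\neg x_i\Big)$$

are exactly the members of $S$. □

### 4.3. Counting the classes

**COROLLARY 4.2.** *On $n$ visible variables, the relation "describes" is a bijection between equivalence classes of energy functions and classes of satisfiable WFFs with the same models. There are $2^{2^n}-1$ classes. Each class of energy functions contains a quadratic function, and also a function of order at most $n$ without hidden variables.*

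*Proof.* On either side, a class is determined by a nonempty subset of $\{0,1\}^n$. Every such subset is the set of models of the WFF displayed above, and hence, by Theorem 4.1, the set of visible solutions of a quadratic function. Theorem 3.2 removes its hidden variables. □

## 5. Summary and conclusions

Theorems 4.1 and 4.2 give the equivalence of [1] in full, including its bounds on time, hidden variables and fan-out. The passage from formulas to energies rests on the three lines of Definition 2.4 and on one observation: equal terminals switch a subformula off. With that observation, the recursion for the least energy is the recursion for truth, with sum in place of ∧ and minimum in place of ∨.

Incremental updating of a knowledge base, one of the motivations of [1], is built into the definition. Conjoining a new formula adds its energy to the existing $Q$, and withdrawing the formula subtracts it.

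The gate method keeps two advantages. It bounds the fan-out of hidden variables without a copying step, and it has linear size for circuits with shared subexpressions. Our linear bound is for formulas in the connectives of Definition 2.1, which is the setting of Pinkas's theorem.
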